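\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\cA}{\mathcal{A}}
\calclayout

\begin{document}

\title[Conversion to nonnegative tensor ring format]{On the Conversion from Canonical to Nonnegative Tensor Ring Format, and a Szemer\'edi--Trotter Theorem for Shortest Paths in Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tensor of order $d$ with $N$ terms in the canonical format can require rank $N$ as a tensor train, whereas its unfoldings only force rank $\sqrt{N}$ as a tensor ring. In this paper, we determine how much of this saving is attainable with nonnegative cores. Firstly, we show that the worst-case ring rank needed to approximate a sum of $N$ nonnegative rank-one terms to arbitrary accuracy by such cores is $\sqrt{N\min(N,d)}$, up to a factor $N^{o(1)}$. The upper bound adapts a known construction, and the lower bound is the main result. Secondly, we derive the lower bound from an incidence theorem, which extends the Szemer\'edi--Trotter bound from lines in the plane to unique shortest paths in weighted directed acyclic graphs, with an arbitrarily small loss in the exponent. Lastly, we deduce that any $p$ distances in such a graph on $n$ vertices are preserved by a subgraph with $O(n^{2/3}p^{2/3+\kappa}+n)$ edges, for every fixed $\kappa>0$. This matches the known lower bound up to $\kappa$, and for $p=n$ it lowers the exponent $3/2$ of Coppersmith and Elkin to $4/3+\kappa$. The lower bound on the ranks also holds for complex cores with one nonzero entry per slice. It remains open for general signed cores.
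\end{abstract}

\maketitle

\section{Introduction}
The tensor ring format (TR-format) writes a tensor $T\in\mathbb{R}^{n_1\times\cdots\times n_d}$ as
\begin{equation}\label{eq:TR}
T(i_1,\ldots,i_d)=\text{Trace}\bigl(G_1(i_1)\cdots G_d(i_d)\bigr),
\end{equation}
where the slices $G_k(i_k)$ of the $k$:th core are $r_{k-1}\times r_k$ matrices and $r_0=r_d$ \cite{zhao,mk}. The case $r_0=1$ is the tensor train format (TT-format) \cite{oseledets}. Closing the train into a ring is attractive because every interval of indices is then attached to the remaining ones by two edges rather than one, so that the ranks might drop to the square roots of the TT-ranks.

A basic test of this expectation is the conversion of a tensor in canonical format,
\begin{equation}\label{eq:CP}
T=\sum_{u=1}^N v_u^{(1)}\otimes\cdots\otimes v_u^{(d)}.
\end{equation}
Every such tensor arises by applying linear maps to the modes of the diagonal tensor $\Delta_{N,d}=\sum_{u=1}^N e_u^{\otimes d}$, which is therefore the worst case. Its TT-ranks equal $N$, and its unfoldings show that $r_jr_k\geq N$ for $j\neq k$ in any TR-representation. Since the TR-format is not closed \cite{lqy,yelim}, and since conversions are carried out to a prescribed accuracy, we ask for the smallest ranks at which $\Delta_{N,d}$ can be approximated arbitrarily well. We answer this question for nonnegative cores, up to a factor $N^{o(1)}$. It turns out to be an incidence problem for shortest paths.

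\subsection{Prior work}
Mickelin and Karaman \cite{mk} convert Eq.~\eqref{eq:CP} by forming a train of rank $N$, inserting an edge, rounding, and searching over the rank of the new edge. They observe considerable savings in examples, and raise the question of how TR-ranks should be chosen.

For fixed $d$, ranks of order $\sqrt N$ suffice in the limit. This is due to Strassen \cite{strassen} for $d=3$, and the method was extended to other graphs and to rings in \cite{vc,clvw}. The optimal constant for $d=3$ was found by Kopparty, Moshkovitz and Zuiddam \cite{kmz}; see Chang, Gesmundo and Zuiddam \cite{cgz} for tensors of higher order.

A distance preserver of a weighted graph with $n$ vertices is a subgraph which retains the exact distances between $p$ given pairs. Coppersmith and Elkin \cite{ce} proved that $O(n\sqrt p)$ edges always suffice. They also proved the bound $O(n+\sqrt n\,p)$ for undirected graphs, by an argument which applies to directed acyclic graphs as well. In the other direction, they obtained $\Omega(n^{2/3}p^{2/3})$ from the extremal configurations for the Szemer\'edi--Trotter theorem \cite{st}. To our knowledge, these are the best previous bounds for weighted acyclic graphs; see \cite{bht,hxx} for recent accounts. Bodwin \cite{bodwin} showed that systems of unique shortest paths obey infinitely many constraints beyond those used in \cite{ce}. If only reachability is to be preserved, then Abboud and Bodwin \cite{ab} proved the bound $O(n^{2/3}p^{2/3}+n)$. In the language of this paper, their setting corresponds to exact nonnegative representations, while distances correspond to approximate ones.

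\subsection{Remaining challenges}
These results leave two questions.
\begin{itemize}
\item \textbf{Dependence on the order:} The TR-format is intended for large $d$. Does the square-root saving persist as $d$ grows, and if not, at what rate is it lost?
\item \textbf{Incidences without a plane:} The standard proofs of the Szemer\'edi--Trotter theorem cut the plane into cells or count crossings in a drawing. Is it enough to know that the lines are unique shortest paths?
\end{itemize}

\subsection{Contributions}
We prove three results.

\smallskip
\noindent\textbf{(1) Optimal ranks in the absence of cancellation.} Part~(a) below adapts the construction in \cite{strassen,vc,clvw}, keeping track of $d$. Our contribution is part~(b).

\begin{theorem}\label{thm:main}
Let $N,d\geq2$.
\begin{enumerate}
\item[(a)] Every tensor of the form in Eq.~\eqref{eq:CP} is a limit of tensors whose TR-ranks are all at most $\min(N,2\sqrt{Nd}+1)$. The cores can be taken nonnegative if the vectors $v_u^{(k)}$ are nonnegative.
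\item[(b)] For every $\kappa>0$ there is a $c_\kappa>0$, independent of $N$ and $d$, with the following property. Let $T$ be given by Eq.~\eqref{eq:TR} with $n_1=\cdots=n_d=N$, and assume that either
\begin{enumerate}
\item[(i)] the cores are nonnegative and $\|T-\Delta_{N,d}\|_\infty<1/(1+r_1\cdots r_d)$, or
\item[(ii)] every slice has at most one nonzero entry, possibly complex, and $\|T-\Delta_{N,d}\|_\infty<1/2$.
\end{enumerate}
Then, for $2\leq m\leq d$, the $m$:th smallest of $r_1,\ldots,r_d$ is at least
\[
c_\kappa N^{-\kappa}\sqrt{N\min(N,m)}.
\]
\end{enumerate}
\end{theorem}

For $d=N^\beta$ with $0<\beta\leq1$, the optimal largest rank with nonnegative cores is thus $N^{(1+\beta)/2+o(1)}$. Since part~(b) applies to every $m$, the cost cannot be moved onto a few edges by a choice of $r_0$ or of a cyclic shift.

\smallskip
\noindent\textbf{(2) An incidence theorem.} The lower bound rests on the following structure.

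\begin{definition}\label{def:system}
A \emph{switching system} consists of a finite set $U$ of \emph{lines}, a sequence $C_1,\ldots,C_n\subseteq U$ of \emph{junctions}, and a real number $h_k(u)$ for each \emph{incidence} $(u,k)$, i.e., for each pair with $u\in C_k$. A \emph{walk} from $u_0$ to $u_s$ is a sequence of lines $u_0,\ldots,u_s$ together with indices $k_1<\cdots<k_s$, such that $u_{i-1}$ and $u_i$ are distinct elements of $C_{k_i}$. Its \emph{cost} is
\[
\sum_{i=1}^s\bigl(h_{k_i}(u_{i-1})-h_{k_i}(u_i)\bigr).
\]
The system is \emph{positive} if every walk with $s\geq1$ and $u_s=u_0$ has positive cost.
\end{definition}

One should think of $h_k(u)$ as the distance traveled along $u$ up to the $k$:th junction. Positivity then says that leaving a line and returning to it is always a strict detour.

\begin{theorem}\label{thm:incidence}
For every $\kappa>0$ there is a $K_\kappa$ such that every positive switching system with $N$ lines and $n$ junctions has at most
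\[
K_\kappa\bigl(n^{2/3}N^{2/3+\kappa}+n+N\bigr)
\]
incidences.
\end{theorem}

\noindent\textbf{(3) Distance preservers in acyclic graphs.}

\begin{theorem}\label{thm:preserver}
Let $\kappa>0$. For every directed acyclic graph with $n$ vertices and real edge weights, and every set of $p$ pairs of vertices, there is a subgraph with $O_\kappa(n^{2/3}p^{2/3+\kappa}+n)$ edges in which all these pairs have their original distances.
\end{theorem}

Sec.~\ref{sec:conversion} proves Thm.~\ref{thm:main}(a) and reduces the other statements to Thm.~\ref{thm:incidence}. Sec.~\ref{sec:clusters} develops a substitute for the cells of a planar decomposition, and Sec.~\ref{sec:proof} uses it to prove Thm.~\ref{thm:incidence}.

\subsection{Notation}
The largest absolute value of an entry of $T$ is $\|T\|_\infty$, and $e_i$ is a standard basis vector. An \emph{interval} is a set of consecutive junction indices. For an interval $I$ and distinct lines $u,v$, we let $D_I(u,v)$ be the least cost of a walk from $u$ to $v$ with all indices in $I$, or $+\infty$ if there is none. Enlarging $I$ can only decrease $D_I$. The \emph{mass} of a set $S\subseteq U$ on $I$ is
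\[
\mu(S,I)=\sum_{k\in I}\abs{S\cap C_k}^2.
\]
For a set $\cA$ of incidences, we put $\|\cA\|=\bigl(\sum_k\abs{\{u:(u,k)\in\cA\}}^2\bigr)^{1/2}$. The Euclidean triangle inequality gives $\|\cA\cup\cA'\|\leq\|\cA\|+\|\cA'\|$. In particular, $\sqrt{\mu(S,I)}$ is subadditive in $S$.

\section{Conversion from canonical format to TR-format}\label{sec:conversion}
We begin with the conversion algorithm in Sec.~\ref{sec:upper}. Sec.~\ref{sec:lower} extracts a positive switching system from any representation as in Thm.~\ref{thm:main}(b), and Sec.~\ref{sec:paths} does the same for shortest paths.

\subsection{The algorithm}\label{sec:upper}
Alg.~\ref{alg:convert} assigns a straight line in the integer grid to each canonical term. The rank index on the $k$:th edge is the height of the line at abscissa $k$, and a convex weight suppresses all paths that bend.

\begin{algorithm}
\caption{Canonical format to TR-format}\label{alg:convert}
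\begin{algorithmic}[1]
\Require Vectors $v_u^{(k)}$ as in Eq.~\eqref{eq:CP}, parameter $0<\tau<1$.
\Ensure Cores of rank $r\leq2\sqrt{Nd}+1$ whose tensor tends to $T$ as $\tau\to0$.
\State Put $A=\lceil\sqrt{N/d}\,\rceil$, $B=\lceil\sqrt{Nd}\,\rceil$ and $r=B+(d-1)(A-1)$.
\State Choose distinct pairs $(a_u,b_u)\in\{0,\ldots,A-1\}\times\{1,\ldots,B\}$ for $u=1,\ldots,N$.
\For{$u=1:N$}
\State $H_k(u)=\tau^{a_u^2}\,e_{b_u+(k-1)a_u}e_{b_u+ka_u}^T\in\mathbb{R}^{r\times r}$ for $k=1,\ldots,d-1$
\State $H_d(u)=\tau^{-(d-1)a_u^2}\,e_{b_u+(d-1)a_u}e_{b_u}^T$ \Comment{Close the ring}
\EndFor
\State $G_k(i)=\sum_u v_u^{(k)}(i)H_k(u)$ for all $k$ and $i$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Thm.~\ref{thm:main}(a)]
Rank $N$ is attained exactly by the diagonal slices $\sum_u v_u^{(k)}(i)e_ue_u^T$. For the other bound, we verify Alg.~\ref{alg:convert}. Clearly $AB\geq N$ and $r\leq2\sqrt{Nd}+1$. The trace of $H_1(u_1)\cdots H_d(u_d)$ is nonzero precisely when $b_{u_d}=b_{u_1}$ and $b_{u_k}+ka_{u_k}=b_{u_{k+1}}+ka_{u_{k+1}}$ for all $k<d$. These equations imply $\sum_{k<d}a_{u_k}=(d-1)a_{u_d}$, so the trace is then $\tau$ raised to the power
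\[
\sum_{k<d}\bigl(a_{u_k}^2-a_{u_d}^2\bigr)=\sum_{k<d}\bigl(a_{u_k}-a_{u_d}\bigr)^2 .
\]
This integer vanishes only if all the slopes agree, which forces $u_1=\cdots=u_d$. Hence the cores $H_k$ represent $\Delta_{N,d}$ with entrywise error at most $\tau$, and the claim follows by multilinearity.
\end{proof}

The cores $H_k$ are nonnegative and have one nonzero entry per slice. For small $\tau$, they therefore satisfy both (i) and (ii) in Thm.~\ref{thm:main}(b).

\subsection{Negative result}\label{sec:lower}
We first record the simplest consequence of positivity.

\begin{lemma}\label{lemma:once}
In a positive switching system, two distinct lines lie in at most one common junction. Consequently, if a nonempty set $B$ of lines has $e\geq2\abs B$ incidences with some $n'$ of the junctions, then $e^2\leq2\abs B\,n'^2$.
\end{lemma}
\begin{proof}
If $u,v\in C_j\cap C_k$ with $j<k$, then the walks $u,v,u$ and $v,u,v$ with indices $j,k$ have opposite costs, which is impossible. For the second claim, let $u\in B$ lie in $\ell_u$ of the $n'$ junctions. Two junctions share at most one line, so $n'^2\geq\sum_u\ell_u(\ell_u-1)\geq e^2/\abs B-e\geq e^2/(2\abs B)$.
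\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(b), given Thm.~\ref{thm:incidence}]
Each entry of $T$ is a sum of $r_1\cdots r_d$ terms of the form $\prod_kG_k(\alpha_{k-1},i_k,\alpha_k)$ with $\alpha_0=\alpha_d$. For each $u\in\{1,\ldots,N\}$, choose a term of $T(u,\ldots,u)$ of largest absolute value $\omega_u$, and let $\alpha_0(u),\ldots,\alpha_d(u)$ be its rank indices.

Write $\varepsilon=\|T-\Delta_{N,d}\|_\infty$. In case (i), we have $\omega_u\geq(1-\varepsilon)/(r_1\cdots r_d)>\varepsilon$. In case (ii), every entry has at most one nonzero term, so $\omega_u\geq1-\varepsilon>\varepsilon$. In both cases, every term of an off-diagonal entry has absolute value at most $\varepsilon$.

Select $m$ values of $k$ with the smallest ranks $r_k$, and let $R$ be the largest of these ranks. For each selected $k$, in increasing order, list the nonempty sets $\{u:\alpha_k(u)=\alpha\}$ as junctions, and give the incidence of $u$ with such a junction the value
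\[
-\sum_{j=1}^k\log\abs{G_j(\alpha_{j-1}(u),u,\alpha_j(u))}.
\]
Junctions belonging to the same $k$ are disjoint. A walk $u_0,\ldots,u_s=u_0$ with $s\geq1$ therefore changes lines at distinct edges $k_1<\cdots<k_s$ of the ring, and $s\geq2$. Use the label and the rank indices of $u_0$ in the cores up to $k_1$, those of $u_1$ in the cores $k_1+1,\ldots,k_2$, and so on, ending with $u_0$ after $k_s$. The rank indices agree at each change, so this defines a term of an off-diagonal entry. If the walk has cost $c$, then this term has absolute value $\omega_{u_0}e^{-c}$. It follows that $c>0$, and the system is positive.

There are $N$ lines, at most $mR$ junctions and $mN$ incidences. Thm.~\ref{thm:incidence} with exponent $2\kappa/3$ gives a constant $K\geq1$ such that
\[
mN\leq K\bigl((mR)^{2/3}N^{2/3+2\kappa/3}+mR+N\bigr).
\]
One of the three terms on the right is at least $mN/3$. If it is the first, then $R\geq(3K)^{-3/2}N^{-\kappa}\sqrt{Nm}$. If it is the second, then $R\geq N/(3K)$. If it is the third, then $m\leq3K$. By Lemma~\ref{lemma:once}, a line is determined by its rank indices on two selected edges, so in this case $R\geq\sqrt N\geq\sqrt{Nm/(3K)}$.
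\end{proof}

\subsection{Shortest paths}\label{sec:paths}
\begin{proof}[Proof of Thm.~\ref{thm:preserver}, given Thm.~\ref{thm:incidence}]
Discard the pairs at infinite distance. After a sufficiently small generic perturbation of the weights, all shortest paths are unique and are also shortest for the original weights. Let $\pi_u$ be the shortest path for the pair $u$. We bound the number of edges in the union of these paths.

Assign each such edge to one pair whose path contains it. Number the vertices in topological order, let $C_k$ be the set of pairs that were assigned an edge entering the vertex $k$, and let $h_k(u)$ be the length of $\pi_u$ up to $k$. A path enters a vertex at most once, so the incidences are in bijection with the edges.

Consider a walk $u_0,\ldots,u_s=u_0$ with $s\geq1$. Following $\pi_{u_i}$ from $k_i$ to $k_{i+1}$ for $i=1,\ldots,s-1$ gives a path from $k_1$ to $k_s$. The cost of the walk is the length of this path minus the length of $\pi_{u_0}$ between the same two vertices. The last edges of these two paths were assigned to $u_{s-1}$ and to $u_0\neq u_{s-1}$, respectively. The paths therefore differ, and the cost is positive. Thm.~\ref{thm:incidence} now applies, and its last term can be dropped since $p\leq n^2$.
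\end{proof}

\begin{remark}
The lines in Alg.~\ref{alg:convert} recover the known lower bound. Give the segment of the line $u$ between two consecutive abscissas the weight $a_u^2$. This defines an acyclic graph with $n=O(d\sqrt{Nd})$ vertices, in which the $N$ lines are edge-disjoint unique shortest paths. All $N(d-1)=\Omega(n^{2/3}N^{2/3})$ edges are needed to preserve their lengths.
\end{remark}

\begin{example}
Take finitely many points and lines in the real plane, rotated so that no line is vertical and the points have abscissas $x_1<\cdots<x_n$. Let $C_k$ be the set of lines through the $k$:th point, and put $h_k(u)=a_u^2x_k$, where $a_u$ is the slope of $u$. This system is positive by strict convexity of the square. Thm.~\ref{thm:incidence} thus contains the Szemer\'edi--Trotter theorem up to the factor $N^\kappa$.
\end{example}

\section{Clusters}\label{sec:clusters}
This section introduces the sets of lines that take the place of cells. Sec.~\ref{sec:decomp} shows that they can be extracted with little loss of mass. Secs.~\ref{sec:descending} and \ref{sec:cycles} show that each large one contains a short cycle $u_1,\ldots,u_q$ with $\sum_iD_I(u_i,u_{i+1})\leq0$, even after a small proportion of its pairs has been forbidden. Such a cycle plays the role of two lines crossing inside a cell. It does not violate positivity by itself, because its $q$ walks all use the same interval and need not be possible to concatenate.

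Fix $0<\sigma<1$ throughout the section.

\begin{definition}
A set $B\subseteq U$ is a \emph{cluster} on the interval $I$ if $\mu(B,I)>0$ and
\begin{equation}\label{eq:cluster}
\mu(S,I)\leq\Bigl(\frac{\abs S}{\abs B}\Bigr)^{1+\sigma}\mu(B,I)\qquad\text{for all }S\subseteq B.
\end{equation}
\end{definition}

Obtaining expansion from a maximal density of this kind is a standard device in extremal graph theory; compare the $\alpha$-maximal graphs of Tomon \cite{tomon}.

\subsection{Decomposition into clusters}\label{sec:decomp}
\begin{lemma}\label{lemma:decomp}
Put $c_\sigma=(1-2^{-\sigma/2})^2$. For every nonempty $B\subseteq U$ and every interval $I$, there are disjoint clusters $B_1,B_2,\ldots\subseteq B$ on $I$ with
\[
\sum_i\frac{\mu(B_i,I)}{\abs{B_i}^\sigma}\geq c_\sigma\frac{\mu(B,I)}{\abs B^\sigma}.
\]
\end{lemma}
\begin{proof}
As long as the remaining lines have positive mass, remove a nonempty subset $S$ of them which maximizes $\mu(S,I)/\abs S^{1+\sigma}$. Each removed set is a cluster. List the lines as $u_1,u_2,\ldots$ in order of removal, with any leftover lines last. Let $f(x)$ be the ratio of the cluster containing $u_x$, and put $f(x)=0$ for leftover lines. Then $f$ is non-increasing, and $\mu(S,I)\leq f(x)\abs S^{1+\sigma}$ whenever $S\subseteq\{u_x,u_{x+1},\ldots\}$.

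The sum in the statement equals $Z=\sum_xf(x)$, and $xf(x)\leq Z$ for every $x$. The block $\{u_x:2^j\leq x<2^{j+1}\}$ therefore has mass at most $f(2^j)2^{j(1+\sigma)}\leq Z2^{j\sigma}$. Subadditivity gives
\[
\sqrt{\mu(B,I)}\leq\sqrt Z\sum_{1\leq2^j\leq\abs B}2^{j\sigma/2}\leq\frac{\sqrt Z\,\abs B^{\sigma/2}}{1-2^{-\sigma/2}}.\qedhere
\]
\end{proof}

\subsection{Descending walks}\label{sec:descending}
The next lemma says that no change of potential makes almost all of the values $D_I(u,v)$ in a cluster positive.

\begin{lemma}\label{lemma:reach}
There is a $\delta=\delta(\sigma)>0$ with the following property. If $B$ is a cluster on $I$ with $\abs B\geq2/\delta$, then for every $\varphi:B\to\mathbb{R}$, at least $\delta\abs B^2/2$ ordered pairs of distinct lines in $B$ satisfy
\begin{equation}\label{eq:reduced}
D_I(u,v)+\varphi(u)-\varphi(v)\leq0.
\end{equation}
\end{lemma}
\begin{proof}
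Choose $x_0\in(0,1)$ so small that the sequence $x_{i+1}=x_i^{1+\sigma/2}$ satisfies $\sum_{i\geq0}2x_i^{\sigma/4}\leq1/2$, and put $\delta=x_0/10$. Write $b=\abs B$ and $\mu=\mu(B,I)$.

Let $\cA$ be a set of incidences in $B\times I$. An \emph{$\cA$-walk} is a walk, possibly with no steps, in which every step from $u$ to $v$ at an index $k$ has $(u,k),(v,k)\in\cA$ and
\[
h_k(u)+\varphi(u)\leq h_k(v)+\varphi(v).
\]
If its endpoints are distinct, then they satisfy Eq.~\eqref{eq:reduced}. Let $\cA_*$ consist of all incidences in $B\times I$. Since $b\leq\delta b^2/2$, it suffices to show that at least $\delta b^2$ pairs in $B\times B$ are joined by $\cA_*$-walks. Assume that this fails.

Call $\cA$ \emph{$x$-bounded} if every line of $B$ has $\cA$-walks to at most $xb$ lines and from at most $xb$ lines. At most $2\delta b/x_0=b/5$ lines have $\cA_*$-walks to or from more than $x_0b$ lines. Remove their incidences from $\cA_*$ to obtain $\cA_0$. This set is $x_0$-bounded, as $x_0b\geq1$, and $\|\cA_*\setminus\cA_0\|\leq\sqrt{\mu/5}$ by Eq.~\eqref{eq:cluster}.

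Suppose that $\cA_i$ is $x_i$-bounded. For $(u,k)\in\cA_i$, let $R^+(u,k)$ be the set of lines reached from $u$ by $\cA_i$-walks with all indices at least $k$. Let $R^-(u,k)$ be the set of lines from which $u$ is reached by $\cA_i$-walks with all indices at most $k$. If $(u,k),(v,k)\in\cA_i$ are distinct and $h_k(u)+\varphi(u)\leq h_k(v)+\varphi(v)$, then
\begin{equation}\label{eq:nested}
R^+(v,k)\subseteq R^+(u,k),\qquad R^-(u,k)\subseteq R^-(v,k).
\end{equation}
Indeed, a walk from $v$ can be preceded by the step from $u$ to $v$. If the walk already starts with a step at $k$, then the two steps combine into one or cancel. The second inclusion is symmetric.

Let $\mathcal H^\pm$ be the set of $(u,k)\in\cA_i$ with $\abs{R^\pm(u,k)}>x_{i+1}b$. We count the tuples $(k,u,v,z)$ with $(u,k),(v,k)\in\mathcal H^+$ and $z\in R^+(u,k)\cap R^+(v,k)$, where $u=v$ is allowed. By Eq.~\eqref{eq:nested}, there are at least $x_{i+1}b\|\mathcal H^+\|^2$ of them. On the other hand, $u$ and $v$ both lie in the set $S_z$ of lines with an $\cA_i$-walk to $z$, and $\abs{S_z}\leq x_ib$. Hence
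\[
x_{i+1}b\,\|\mathcal H^+\|^2\leq\sum_{z\in B}\mu(S_z,I)\leq b\,x_i^{1+\sigma}\mu ,
\]
so $\|\mathcal H^+\|\leq x_i^{\sigma/4}\sqrt\mu$. The same bound holds for $\mathcal H^-$.

Put $\cA_{i+1}=\cA_i\setminus(\mathcal H^+\cup\mathcal H^-)$. If $x_{i+1}b<1$, then $\cA_{i+1}$ is empty, because $u\in R^+(u,k)$. Otherwise, $\cA_{i+1}$ is $x_{i+1}$-bounded. To see this, note that a line with no remaining incidence reaches only itself, and that if $(u,k)$ is the first remaining incidence of $u$, then every $\cA_{i+1}$-walk from $u$ ends in $R^+(u,k)$. Walks to $u$ are treated using its last remaining incidence.

Since $x_i\to0$, the process ends with the empty set. Therefore
\[
\sqrt\mu=\|\cA_*\|\leq\Bigl(\sqrt{1/5}+\sum_{i\geq0}2x_i^{\sigma/4}\Bigr)\sqrt\mu<\sqrt\mu,
\]
which is a contradiction.
\end{proof}

\subsection{Short cycles}\label{sec:cycles}
We now pass from potentials to cycles by sampling, in the spirit of property testing for acyclicity \cite{br}. We use the theorem of Vapnik and Chervonenkis \cite{vapnik} in the following form. For all $V$ and $\theta>0$ there is an $s$ such that, for every finite probability space and every family of events of VC-dimension at most $V$, with probability at least $3/4$ the frequencies of all these events among $s$ independent samples are within $\theta$ of their probabilities.

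\begin{lemma}\label{lemma:cycle}
There is an integer $g=g(\sigma)$ with the following property. Let $B$ be a cluster on $I$ with $\abs B\geq2/\delta$, and let $F\subseteq B\times B$ satisfy $\abs F<\abs B^2/(2g^2)$. Then there are distinct lines $u_1,\ldots,u_q\in B$ with $2\leq q\leq g$, such that no pair $(u_i,u_j)$ with $i\neq j$ lies in $F$ and
\[
D_I(u_1,u_2)+\cdots+D_I(u_{q-1},u_q)+D_I(u_q,u_1)\leq0.
\]
\end{lemma}
\begin{proof}
Put $w(u,v)=D_I(u,v)$ if $u\neq v$ and this value is finite. Otherwise put $w(u,v)=M$, where $M>0$ is so large that every simple cycle in $B$ using such a pair has positive $w$-weight.

Call $X\subseteq B$ \emph{feasible} if all simple cycles in $X$ have positive $w$-weight. For each feasible $X$, fix a function $\psi_X$ with
\begin{equation}\label{eq:psi}
\psi_X(u)+w(u,v)>\psi_X(v)\qquad\text{for all }u,v\in X.
\end{equation}
One is given by the distances from a fixed element of $X$, after all weights have been decreased by a small constant.

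Let $a=\lceil16/\delta\rceil$. Draw $z_1,\ldots,z_a$ and $u_1,v_1,\ldots,u_s,v_s$ independently and uniformly from $B$, with $s$ specified below, and let $X$ be the set of lines drawn. We claim that $X$ is feasible with probability at most $1/2$.

Condition on $z_1,\ldots,z_a$. For $c\in\mathbb{R}^a$, define
\[
\varphi_c(v)=\min_j\bigl(c_j+w(z_j,v)\bigr),\qquad P_c=\{(u,v)\in B\times B:\varphi_c(u)+w(u,v)\leq\varphi_c(v)\}.
\]
By Lemma~\ref{lemma:reach}, each $P_c$ has density at least $\delta/2$. Whether a given pair lies in $P_c$ is determined by $a^2$ linear inequalities in $c$. The number of subsets cut out by the $P_c$ on any $y$ pairs is thus $O_a(y^a)$, so their VC-dimension is bounded in terms of $a$. We can therefore choose $s=s(\sigma)$ so that, with probability at least $3/4$,
\begin{equation}\label{eq:vc}
\text{every $P_c$ contains $(u_i,v_i)$ for at least $\delta s/4$ indices $i$.}
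\end{equation}

Let $\mathcal E_i$ be the event that $X$ is feasible and
\[
\psi_X(u_i)+w(u_i,v_i)<\psi_X(z_j)+w(z_j,v_i)\qquad\text{for all }j.
\]
Permuting $u_i,z_1,\ldots,z_a$ changes neither $X$ nor $v_i$, and at most one of these $a+1$ positions gives a strict minimum. Thus, without the conditioning, $\mathcal E_i$ has probability at most $1/(a+1)$. By Markov's inequality, the probability that at least $\delta s/4$ of the $\mathcal E_i$ occur is at most $4/(\delta(a+1))\leq1/4$.

Suppose that $X$ is feasible and Eq.~\eqref{eq:vc} holds. Take $c_j=\psi_X(z_j)$. Then $\varphi_c(u_i)>\psi_X(u_i)$ by Eq.~\eqref{eq:psi}, so $(u_i,v_i)\in P_c$ implies $\mathcal E_i$. At least $\delta s/4$ of the $\mathcal E_i$ then occur, and this proves the claim.

Put $g=a+2s$. The probability that two distinct elements of $X$ form a pair in $F$ is at most $g^2\abs F/\abs B^2<1/2$. Some $X$ is therefore not feasible and contains no such pair. It contains a simple cycle of nonpositive weight, and by the choice of $M$ this cycle is as required.
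\end{proof}

\section{Proof of the incidence bound}\label{sec:proof}
The proof has three parts. Sec.~\ref{sec:tree} builds a hierarchy of clusters, and shows that if there are too many incidences, then its bottom clusters contain many more pairs of lines than there are pairs in total. Sec.~\ref{sec:records} finds one cluster in which, on each of $g$ successive scales, almost every pair is joined at least as cheaply in a different interval. Sec.~\ref{sec:shorten} uses these alternative walks to concatenate the cycle from Lemma~\ref{lemma:cycle}, one step per scale.

It suffices to treat junctions of equal size.

\begin{proposition}\label{prop:regular}
For every $0<\kappa<1$ there is an $N_0$ with the following property. If a positive switching system has $N\geq N_0$ lines and $n$ junctions, all of size $t\geq2$, and if $nt\geq2N$, then $nt^3<N^{2+\kappa}$.
\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:incidence}, given Prop.~\ref{prop:regular}]
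Let $E$ be the number of incidences. We may assume that $\kappa<1$, that $E>4n$ and $E>4N$, and that $N\geq N_0$, since $E\leq Nn$. Put $t=\lfloor E/(2n)\rfloor$, so that $t\geq2$ and $t\geq E/(4n)$. Replace each junction by as many disjoint subsets of size $t$ as possible, listed consecutively. At least $E/2$ incidences remain. No walk can use two pieces of the same junction, so the new system is positive. Prop.~\ref{prop:regular} gives $(E/2)t^2<N^{2+\kappa}$, and hence $E^3<32n^2N^{2+\kappa}$.
\end{proof}

For the rest of the section, we consider a system as in Prop.~\ref{prop:regular}, write $E=nt$, and assume for a contradiction that
\begin{equation}\label{eq:assume}
Et^2\geq N^{2+\kappa}.
\end{equation}
We take $N$ sufficiently large in terms of $\kappa$ wherever needed. Lemma~\ref{lemma:once} gives $nt(t-1)\leq N^2$ and $t^2\leq2N$. Together with Eq.~\eqref{eq:assume}, these imply
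\begin{equation}\label{eq:sizes}
n\leq N^2,\qquad t\geq N^\kappa/2,\qquad E\geq N^{1+\kappa}/2.
\end{equation}
Put
\[
\sigma=\kappa/50,\qquad\rho=N^{-4\sigma},\qquad\lambda=N^{5\sigma},
\]
and take $c_\sigma,\delta,g$ from Sec.~\ref{sec:clusters}. Fix an integer $L=L(\sigma)\geq2$ with $L^{-\sigma}\leq c_\sigma$. Let $H=\lceil\log_LN^2\rceil$, so that $n\leq L^H\leq N^3$, and append empty junctions until there are $L^H$ indices. Repeated division into $L$ equal parts produces $L^j$ \emph{intervals of depth $j$}, for $0\leq j\leq H$.

\subsection{A tree of clusters}\label{sec:tree}
We build a tree whose nodes are pairs $\nu=(B_\nu,I_\nu)$ of a set of lines and an interval, and write $\mu_\nu=\mu(B_\nu,I_\nu)$. The root consists of all lines and all indices, and has mass $Et$. A node is a leaf if
\begin{equation}\label{eq:leaf}
\mu_\nu\leq\lambda t\abs{B_\nu}.
\end{equation}
Otherwise, we divide $I_\nu$ into $L$ equal parts, apply Lemma~\ref{lemma:decomp} to $B_\nu$ on each part, and take the resulting clusters with their intervals as the children of $\nu$.

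The root is not a leaf, by Eq.~\eqref{eq:sizes}. Eq.~\eqref{eq:leaf} holds whenever $I_\nu$ is a single index, so the depth is at most $H$. Two nodes, neither of which is an ancestor of the other, have disjoint sets $B_\nu\times I_\nu$.

\begin{lemma}\label{lemma:leaves}
There is a set of leaves, called \emph{full}, such that each of them has $\abs{B_\nu}\geq2/\delta$ and
\[
W:=\sum_{\nu\text{ full}}\abs{B_\nu}^2\geq N^{2+\kappa/2}.
\]
\end{lemma}
\begin{proof}
Mass is additive over disjoint intervals, so Lemma~\ref{lemma:decomp}, applied at most $H$ times along each branch, gives
\[
\sum_{\nu\text{ leaf}}\mu_\nu\geq\sum_{\nu\text{ leaf}}\frac{\mu_\nu}{\abs{B_\nu}^\sigma}\geq c_\sigma^H\frac{Et}{N^\sigma}\geq\rho Et.
\]
Call $k\in I_\nu$ \emph{large} for the leaf $\nu$ if $\abs{B_\nu\cap C_k}\geq\rho t/4$, and let $e_\nu$ be the sum of $\abs{B_\nu\cap C_k}$ over the large $k$. Each incidence belongs to at most one leaf, so the indices that are not large contribute at most $\rho Et/4$ to the total mass of the leaves. Since $\abs{B_\nu\cap C_k}\leq t$, we obtain $\sum_\nu e_\nu\geq3\rho E/4$.

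Call a leaf full if $e_\nu\geq2\abs{B_\nu}$. The nodes at any one depth have total mass at most $Et$, and inner nodes violate Eq.~\eqref{eq:leaf}. Hence
\[
\sum_{\nu\text{ leaf}}\abs{B_\nu}\leq L\sum_{\nu\text{ inner}}\abs{B_\nu}\leq\frac{LHE}{\lambda}\leq\frac{\rho E}{8},
\]
and the full leaves satisfy $\sum e_\nu\geq\rho E/2$.

Let $\nu$ be full. It has at most $4e_\nu/(\rho t)$ large indices, so Lemma~\ref{lemma:once} gives $\abs{B_\nu}\geq\rho^2t^2/32$. By Eq.~\eqref{eq:sizes}, this exceeds $2/\delta$. Moreover, $e_\nu\rho t/4\leq\mu_\nu\leq\lambda t\abs{B_\nu}$, so $\abs{B_\nu}\geq\rho e_\nu/(4\lambda)$. Multiplying the two lower bounds and summing, we find
\[
W\geq\frac{\rho^2t^2}{32}\cdot\frac{\rho}{4\lambda}\cdot\frac{\rho E}{2}=\frac{N^{-21\sigma}Et^2}{256}\geq N^{2+\kappa/2}.\qedhere
\]
\end{proof}

\subsection{A cluster with few records}\label{sec:records}
Put $\gamma=\kappa/12$, and let $q_0$ be the least integer with $L^{q_0}\geq8g^4H$. Define
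\[
m_0=0,\qquad m_{i+1}=\lceil(m_i+q_0)/\gamma\rceil\quad\text{for }0\leq i<g.
\]
Since $g$, $L$ and $\gamma$ depend only on $\kappa$, we have $m_g=O_\kappa(\log\log N)$.

Let $\nu$ be a node of depth $j\geq m_g$. Write $\nu^{(i)}$ for its ancestor of depth $j-m_i$, and $I^{(i)}$ for the interval of this ancestor, so that $I_\nu=I^{(0)}\subseteq\cdots\subseteq I^{(g)}$.

\begin{definition}
Let $0\leq i<g$. An ordered pair $(u,v)$ of distinct lines in $B_\nu$ is an \emph{$i$-record} of $\nu$ if $D_{I^{(i)}}(u,v)<D_J(u,v)$ for every interval $J\neq I^{(i)}$ of depth $j-m_i$ contained in $I^{(i+1)}$.
\end{definition}

\begin{lemma}\label{lemma:records}
There is a node $\nu$ of depth at least $m_g$, with $\abs{B_\nu}\geq2/\delta$, which has fewer than $\abs{B_\nu}^2/(2g^3)$ $i$-records for each $0\leq i<g$.
\end{lemma}
\begin{proof}
Give each full leaf the weight $\abs{B_\nu}^2$. For any node $\nu$, let $W_\nu$ be the total weight of the full leaves in its subtree, and put $\eta_\nu=W_\nu/\abs{B_\nu}^2$. We exclude two kinds of nodes.

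Call $\nu$ \emph{shallow} if its depth is less than $m_g$ and $\eta_\nu\leq N^{\kappa/4}$. The nodes of depth $j$ satisfy $\sum\abs{B_\nu}^2\leq L^jN^2$, so
\[
\sum_{\nu\text{ shallow}}W_\nu\leq L^{m_g}N^{2+\kappa/4}\leq W/4.
\]

Call a node $\nu$ of depth $j\geq m_g$ \emph{$i$-bad} if it has at least $\abs{B_\nu}^2/(2g^3)$ $i$-records and
\begin{equation}\label{eq:drop}
\eta_\nu\leq L^{-\gamma m_{i+1}}\eta_{\nu^{(i+1)}}.
\end{equation}
Fix $i$, $j$ and a node $\xi$ of depth $j-m_{i+1}$. For a pair $(u,v)$ in $B_\xi$, at most one interval $J\subseteq I_\xi$ of depth $j-m_i$ is the strict minimizer of $D_J(u,v)$. This interval contains $L^{m_i}$ intervals of depth $j$, and on each of them at most one node contains $u$. The descendants of $\xi$ of depth $j$ therefore have at most $L^{m_i}\abs{B_\xi}^2$ $i$-records in total. Summing over those which are $i$-bad, we obtain
\[
\sum W_\nu\leq L^{-\gamma m_{i+1}}\eta_\xi\sum\abs{B_\nu}^2\leq2g^3L^{m_i-\gamma m_{i+1}}W_\xi\leq\frac{W_\xi}{4gH}.
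\]
Summing over $\xi$, $i$ and $j$ shows that the bad nodes have $\sum W_\nu\leq W/4$.

Consequently, there is a full leaf whose branch from the root contains no shallow or bad node. On this branch, choose $\nu$ to minimize $\eta_\nu L^{\gamma\,\mathrm{depth}(\nu)}$, as in the usual proof of the Pliss lemma. The leaf has $\eta=1$, so $\eta_\nu\leq L^{\gamma H}\leq N^{\kappa/4}$. As $\nu$ is not shallow, its depth is at least $m_g$. Comparison with the ancestors of $\nu$ shows that Eq.~\eqref{eq:drop} holds for every $i$. As $\nu$ is not bad, it has fewer than $\abs{B_\nu}^2/(2g^3)$ $i$-records for every $i$. Finally, $B_\nu$ contains the lines of a full leaf, so $\abs{B_\nu}\geq2/\delta$.
\end{proof}

\subsection{Shortening the cycle}\label{sec:shorten}
\begin{proof}[Proof of Prop.~\ref{prop:regular}]
Take $\nu$ from Lemma~\ref{lemma:records}. It is not the root, so $B_\nu$ is a cluster on $I^{(0)}$. Let $F$ be the set of pairs that are $i$-records of $\nu$ for some $i$. Then $\abs F<\abs{B_\nu}^2/(2g^2)$, and Lemma~\ref{lemma:cycle} establishes the case $i=0$ of the following statement.

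\smallskip
\noindent$(*_i)$\quad There are distinct lines $u_1,\ldots,u_q\in B_\nu$ with $2\leq q\leq g-i$, no two of which form a pair in $F$, such that $\sum_{l=1}^qD_{I^{(i)}}(u_l,u_{l+1})\leq0$, with subscripts taken modulo $q$.
\smallskip

Assume $(*_i)$. Since $(u_1,u_2)$ is not an $i$-record, there is an interval $J\subseteq I^{(i+1)}$, disjoint from $I^{(i)}$, with $D_J(u_1,u_2)\leq D_{I^{(i)}}(u_1,u_2)$. If $J$ precedes $I^{(i)}$, follow a cheapest walk from $u_1$ to $u_2$ in $J$ by a cheapest walk from $u_2$ to $u_3$ in $I^{(i)}$. If $J$ comes after $I^{(i)}$, follow a cheapest walk from $u_q$ to $u_1$ in $I^{(i)}$ by a cheapest walk from $u_1$ to $u_2$ in $J$.

In both cases, the indices increase. We thus obtain a single walk in $I^{(i+1)}$, whose cost is at most the sum of the two corresponding terms of the cycle. If $q=2$, this walk returns to its starting line at nonpositive cost, which positivity rules out. Hence $q\geq3$, and we can delete the middle line from the cycle. The other terms do not increase when $I^{(i)}$ is replaced by $I^{(i+1)}$, so $(*_{i+1})$ holds.

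By induction, $(*_{g-1})$ holds, which requires $2\leq q\leq1$. This contradiction shows that Eq.~\eqref{eq:assume} is false.
\end{proof}

\section{Conclusions}
We studied how far the TR-format can compress a tensor given in canonical format. For nonnegative terms and cores, and arbitrary accuracy, the optimal worst-case rank is $\sqrt{N\min(N,d)}$ up to a factor $N^{o(1)}$. The advantage over the TT-format therefore decays like $d^{-1/2}$, and it is realized by the explicit cores of Alg.~\ref{alg:convert}. The obstruction is an incidence bound for unique shortest paths, which also determines the worst-case size of distance preservers in weighted acyclic graphs, up to a factor $p^{o(1)}$.

Three questions are left open. The most important one for the TR-format is whether cancellation between the terms of an entry allows lower ranks; the reduction in Sec.~\ref{sec:lower} does not apply to general signed cores. Secondly, Sec.~\ref{sec:shorten} uses an ordering of the junctions common to all lines, so Thm.~\ref{thm:preserver} does not cover undirected graphs or graphs with directed cycles. Lastly, our constants deteriorate very rapidly as $\kappa\to0$, and it would be interesting to remove the factor $N^\kappa$ altogether.

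\begin{thebibliography}{99}

\bibitem{ab} A.~Abboud and G.~Bodwin, \emph{Reachability preservers: new extremal bounds and approximation algorithms}, Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA), 2018.

\bibitem{br} M.~A.~Bender and D.~Ron, \emph{Testing properties of directed graphs: acyclicity and connectivity}, Random Structures Algorithms \textbf{20} (2002), 184--205.

\bibitem{bodwin} G.~Bodwin, \emph{On the structure of unique shortest paths in graphs}, Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA), 2019.

\bibitem{bht} G.~Bodwin, G.~Hoppenworth and O.~Trabelsi, \emph{Bridge girth: a unifying notion in network design}, Proc. IEEE Symposium on Foundations of Computer Science (FOCS), 2023.

\bibitem{cgz} C.-Y.~Chang, F.~Gesmundo and J.~Zuiddam, \emph{Border subrank of higher order tensors and algebras}, arXiv:2604.19872.

\bibitem{clvw} M.~Christandl, A.~Lucia, P.~Vrana and A.~H.~Werner, \emph{Tensor network representations from the geometry of entangled states}, arXiv:1809.08185.

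\bibitem{ce} D.~Coppersmith and M.~Elkin, \emph{Sparse sourcewise and pairwise distance preservers}, SIAM J. Discrete Math. \textbf{20} (2006), 463--501.

\bibitem{hxx} G.~Hoppenworth, Y.~Xu and Z.~Xu, \emph{New separations and reductions for directed hopsets and preservers}, Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA), 2025.

\bibitem{kmz} S.~Kopparty, G.~Moshkovitz and J.~Zuiddam, \emph{Geometric rank of tensors and subrank of matrix multiplication}, Proc. Computational Complexity Conference (CCC), 2020.

\bibitem{lqy} J.~M.~Landsberg, Y.~Qi and K.~Ye, \emph{On the geometry of tensor network states}, Quantum Inf. Comput. \textbf{12} (2012), 346--354.

\bibitem{mk} O.~Mickelin and S.~Karaman, \emph{On algorithms for and computing with the tensor ring decomposition}, arXiv:1807.02513.

\bibitem{oseledets} I.~V.~Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput. \textbf{33} (2011), 2295--2317.

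\bibitem{strassen} V.~Strassen, \emph{Relative bilinear complexity and matrix multiplication}, J. Reine Angew. Math. \textbf{375/376} (1987), 406--443.

\bibitem{st} E.~Szemer\'edi and W.~T.~Trotter, \emph{Extremal problems in discrete geometry}, Combinatorica \textbf{3} (1983), 381--392.

\bibitem{tomon} I.~Tomon, \emph{Robust (rainbow) subdivisions and simplicial cycles}, Advances in Combinatorics, 2024.

\bibitem{vapnik} V.~N.~Vapnik and A.~Ya.~Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. \textbf{16} (1971), 264--280.

\bibitem{vc} P.~Vrana and M.~Christandl, \emph{Entanglement distillation from Greenberger--Horne--Zeilinger shares}, Comm. Math. Phys. \textbf{352} (2017), 621--627.

\bibitem{yelim} K.~Ye and L.-H.~Lim, \emph{Tensor network ranks}, arXiv:1801.02662.

\bibitem{zhao} Q.~Zhao, G.~Zhou, S.~Xie, L.~Zhang and A.~Cichocki, \emph{Tensor ring decomposition}, arXiv:1606.05535.

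\end{thebibliography}

\end{document}
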